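# The Error of Mean Propagation in Random ReLU Networks at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected output of a neural network can be estimated without sampling by passing moments through its layers. Existing guarantees for random networks hold the depth $L$ fixed as the width $n$ grows. Wu et al. (2026) conjecture that order-$K$ propagation has mean squared error $O((L/n)^K)$ relative to the variance of one sample. We settle the case $K=1$ for ReLU networks by determining the error up to absolute constants at every depth. The conjectured bound holds, and it is sharp up to depth $\sqrt n$, with asymptotic constant $1/4$. Beyond that depth the relative error decreases, first like $1/L$ and then to a floor of order $(\log n)/n$. One deterministic pass is therefore as accurate as $\Omega(\sqrt n)$ Monte Carlo passes, however deep the network is.

## 1 INTRODUCTION

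This paper determines how depth affects the accuracy of sample-free estimation in random ReLU networks. The task is to compute the expected output of a given network under Gaussian input. Expected losses, smoothed predictions and probabilities of rare failures are all quantities of this kind, and they are usually estimated by averaging many forward passes.

An alternative is to pass a summary of the activation distribution through the network. Wu et al. (2026) prove that propagating cumulants up to order $K$ gives mean squared error $O(n^{-K})$ on random networks of width $n$, and that this can be faster than sampling. Their theorems require polynomial activations and fixed depth. For depth $L$ they conjecture that
$$\frac{\text{mean squared error}}{\text{variance of one forward pass}}\le c_K\left(\frac Ln\right)^K. \tag{1}$$
Even if true, (1) gives no advantage over a single sample once $L$ is comparable to $n$. It therefore leaves open whether a sample-free method can outperform sampling uniformly in depth.

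Depth is difficult for three reasons. A constant factor lost at each layer gives an exponential bound. The variance in the denominator of (1) shrinks with depth, so the error must shrink too. Finally, different inputs become nearly parallel, which is where the second derivative of the ReLU covariance kernel diverges.

We resolve these issues for $K=1$, or *mean propagation*, which carries a mean vector and the trace of the covariance and costs about one forward pass. Theorem 1 in Section 3 gives matching upper and lower bounds on its error for all depths. The proof writes the error as a signed sum over three pairs of trajectories. The leading terms cancel exactly, and concavity of the correlation map controls the rest. Section 4 compares the result with sampling (see Table 1). The conjecture for the algorithms of order $K\ge2$ remains open.

## 2 RELATED WORK

We review work on propagating moments and on random networks of large depth.

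### 2.1 Sample-Free Estimation

Frey and Hinton (1999) give the mean and variance of a rectified Gaussian, and Gast and Roth (2018) propagate these through deep networks. Wright et al. (2024) express the covariance of two activations as a series in their input correlation, a form of Mehler's expansion. Thompson and McCrory (2026) obtain exact output moments for one hidden ReLU layer. These formulas do not bound the error of repeated Gaussian approximation.

The closest work is Wu et al. (2026), who develop the cumulant propagation of Christiano et al. (2022). We use their network model and sampling baseline. Their results cover every order $K$, but only at fixed depth, and their evidence for ReLU is experimental. To our knowledge, Theorem 1 is the first guarantee for this problem in which depth may grow with width.

### 2.2 Deep Random Networks

At infinite width, correlations evolve by the arc-cosine kernel of Cho and Saul (2009). Hayou et al. (2019) show that their distance from one is asymptotic to $9\pi^2/(2L^2)$. The ratio $L/n$ governs finite-width fluctuations (Hanin and Nica, 2020; Li et al., 2022; Hanin, 2024). Jakub and Nica (2024) study the angle between two inputs as a Markov chain across layers.

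These works describe fixed inputs under random weights. We apply the Markov chain viewpoint to the estimator as well, since it shares its weights with the network. Writing a squared difference of means as a signed sum of kernel averages is standard, as in the maximum mean discrepancy (Gretton et al., 2012).

## 3 MEAN PROPAGATION

We write $z_+=\max(z,0)$, applied coordinatewise, and $\|\cdot\|_p$ for the $L^p$ norm. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve absolute constants only. The expectation $\mathbb E_x$ is over the input, and $\mathbb E$ is over inputs and weights.

### 3.1 Problem Formulation

Let $W^{(1)},W^{(2)},\dots$ be independent $n\times n$ matrices with i.i.d. $\mathcal N(0,2/n)$ entries. For $x\sim\mathcal N(0,I_n)$, set
$$h_0=x/\sqrt n,\qquad h_\ell=(W^{(\ell)}h_{\ell-1})_+ .$$
The network with $L$ hidden layers outputs $\sqrt n\,W^{(L+1)}h_L$. Given the weights, we want the expectation of this output over $x$.

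**Algorithm 1** (mean propagation)

1. Set $m_0=0\in\mathbb R^n$ and $v_0=1$.
2. For $\ell=1,\dots,L$, let $Z_i$ have law $\mathcal N\big((W^{(\ell)}m_{\ell-1})_i,\ 2v_{\ell-1}/n\big)$, and set
$$(m_\ell)_i=\mathbb E_Z (Z_i)_+,\qquad v_\ell=\sum_i\operatorname{Var}_Z (Z_i)_+ .$$
3. Return $\sqrt n\,W^{(L+1)}m_L$.

The moments in step 2 have closed forms. Each layer costs one matrix-vector product and $O(n)$ scalar function evaluations. The factor $2$ in the variance is the expected squared norm of a weight row. Appendix C treats the variant that uses the actual row norms.

### 3.2 Error at Every Depth

**Definition 1.** The *error* and the *sampling variance* at depth $L$ are
$$\mathcal E_L=\mathbb E\,|\mathbb E_xh_L-m_L|^2,\qquad \mathcal V_L=\mathbb E\,|h_L-\mathbb E_xh_L|^2 .$$

The last matrix is independent of the others. Each output coordinate therefore has mean squared error $2\mathcal E_L$ under Algorithm 1, and $2\mathcal V_L/N$ under Monte Carlo with $N$ samples. We take the left side of (1) to be $\mathcal E_L/\mathcal V_L$.

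**Theorem 1.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $L\ge1$,*
$$\mathcal E_L\asymp\frac1{nL}+\frac{\log\min(n,L)}{n^2},\qquad \mathcal V_L\asymp\frac1{L^2}+\frac1n .$$
*As $L\to\infty$, we have $\mathcal E_L\sim 9\pi^2/(8nL)$ if $L\log L=o(n)$, and $\mathcal V_L\sim9\pi^2/(2L^2)$ if $L=o(\sqrt n)$.*

**Corollary 1.1.** *For all $n,L\ge1$,*
$$\frac{\mathcal E_L}{\mathcal V_L}\le C\min\left(\frac Ln,\ \frac1{\sqrt n}\right).$$
*In particular, (1) holds for $K=1$. If $L\to\infty$ and $L=o(\sqrt n)$, the ratio is asymptotic to $L/(4n)$.*

The rest of this section states the three lemmas we need. Appendix A deduces the theorem and corollary, and Appendix B proves the lemmas.

### 3.3 Propagation Through One Layer

Call $a=(m_a,v_a)\in\mathbb R^n\times[0,\infty)$ a *state*, with size $|a|=(|m_a|^2+v_a)^{1/2}$. Step 2 of Algorithm 1 maps $a$ to a state $a^+$. This map commutes with the scaling $(m,v)\mapsto(tm,t^2v)$ for $t\ge0$. When $v_a=0$, it is an ordinary forward pass.

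For two states $a,b$, possibly equal, define their *weight* and *gap* by
$$w=|a||b|,\qquad y=1-\langle m_a,m_b\rangle/w\in[0,2].$$
If $w=0$, set $y=0$. Such a pair keeps weight zero and contributes nothing below.

For standard Gaussians $z,z'$ with correlation $\rho=\cos\theta$, put
$$\kappa(\rho)=2\mathbb E[z_+z'_+]=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad q(\rho)=4\mathbb E[(z_+)^2(z'_+)^2].$$
For $\psi(z)=z_+$ or $(z_+)^2$, Theorem 1 of Wright et al. (2024) gives
$$\mathbb E[\psi(z)\psi(z')]=\sum_{k\ge0}\frac{\rho^k}{k!}\Big(\partial_\mu^k\,\mathbb E\psi(\mu+z)\big|_{\mu=0}\Big)^2 .$$
Thus both kernels have nonnegative power series coefficients:
$$\kappa(\rho)=\frac1\pi+\frac\rho2+\frac{\rho^2}{2\pi}+\cdots,\qquad q(\rho)=1+\frac{8\rho}\pi+\cdots. \tag{2}$$
Differentiation gives $\kappa'=1-\theta/\pi$ and $q'=8\kappa$ (Price, 1958). In particular, $0\le q''\le8$.

Write the rows of $W$ as $\sqrt{2/n}\,g_i$. Suppose $|a|=|b|=1$. For a row $g\sim\mathcal N(0,I_n)$, let $z_a=\langle g,m_a\rangle+\sqrt{v_a}\,\zeta_a$, and define $z_b$ likewise. Here $\zeta_a,\zeta_b$ are independent standard Gaussians, even when $a=b$. Define the functions of $g$
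$$X_a=2\mathbb E_\zeta[((z_a)_+)^2],\qquad T=2\mathbb E_\zeta[(z_a)_+(z_b)_+].$$
Then $|a^+|^2$ and $\langle m_a^+,m_b^+\rangle$ are the averages of $X_a$ and $T$ over the $n$ rows. Since $z_a,z_b$ are standard Gaussians with correlation $1-y$,
$$\mathbb EX_a=1,\qquad \mathbb ET=\kappa(1-y),\qquad \mathbb E[X_aX_b]=q(1-y). \tag{3}$$

Let $f(y)=1-\kappa(1-y)$. This function is increasing and concave on $[0,2]$, with $f(0)=0$ and $f(y)\le y$.

**Lemma 1.** *Let $a,b$ have size one and gap $y$. Put $y_*=y+n^{-2}$ and $\lambda=|m_a-m_b|^2/(2y)\in[0,1]$, with $\lambda=1$ if $y=0$. Let $w^+,y^+$ be the weight and gap after one layer, and let $\beta=y^+-f(y)$. Then:*

*(a) $\big\||a^+|-|b^+|\big\|_4\lesssim\sqrt{y_*/n}$, $\ \big\||a^+|-1\big\|_4\lesssim n^{-1/2}$, and $0\le1-\mathbb Ew^+\lesssim y_*/n$.*

*(b) $|\mathbb E[w^+\beta]|\lesssim y_*/n$, and $\mathbb E[w^+|\beta|^p]\lesssim(y_*/\sqrt n)^p$ for $p=2,3,4$.*

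*(c) $n\,\mathbb E[w^+\beta^2]=(4+4\lambda^2)y^2+O\big(y_*^2(y^{1/8}+n^{-1/2})\big)$.*

All pairs therefore follow the same map $f$ to leading order. Their fluctuations differ through $\lambda$, and this difference produces the leading error.

### 3.4 Propagation Through the Network

Let $t_0=1$, $t_{\ell+1}=f(t_\ell)$ and $\theta_\ell=\arccos(1-t_\ell)$. The sequence $t_\ell$ decreases to zero. Since $f(y)=y-\frac{2\sqrt2}{3\pi}y^{3/2}+O(y^{5/2})$, the increments of $t_\ell^{-1/2}$ tend to $\sqrt2/(3\pi)$. Hence
$$t_\ell\sim\frac{9\pi^2}{2\ell^2},\qquad \theta_\ell\sim\frac{3\pi}\ell,\qquad r_\ell:=\frac{t_\ell f'(t_\ell)}{t_{\ell+1}}=1-\frac{1+o(1)}\ell. \tag{4}$$
Also $t_\ell\asymp(\ell+1)^{-2}$, and $0\le r_\ell\le1$ by concavity.

Let $h,h'$ be the forward passes of two independent inputs, and let $s=(m,v)$ be the state of Algorithm 1. All three use the same weights. We follow the pairs $(h,h')$, $(h,s)$ and $(s,s)$. For each pair, write $\delta_\ell=y_\ell/t_\ell-1$. Put $\varepsilon_\ell=(\ell+1)/n$.

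**Lemma 2.** *For each pair, $0\le\ell\le n$ and $1\le p\le4$,*
$$\mathbb E[w_\ell|\delta_\ell|^p]\lesssim\varepsilon_\ell^{p/2},\qquad 0\le1-\mathbb Ew_\ell\lesssim1/n .$$

For a function $F$ of the gap, define its *contrast* at layer $\ell$ by
$$\mathcal C_\ell[F]=\mathbb E[wF(y)]_{(h,h')}-2\,\mathbb E[wF(y)]_{(h,s)}+\mathbb E[wF(y)]_{(s,s)} .$$
With $\hat h=h/|h|$ and $u=m/|s|$, expanding the square shows that for integers $k\ge0$,
$$\mathcal C_\ell[(1-y)^k]=\mathbb E\,\Big|\mathbb E_x\big[|h|\,\hat h^{\otimes k}\big]-|s|\,u^{\otimes k}\Big|^2\ge0. \tag{5}$$
For $k=1$ this is $\mathcal E_\ell$. For $k=0$ it is the *radial error*
$$\mathcal R_\ell=\mathbb E\big(\mathbb E_x|h_\ell|-|s_\ell|\big)^2 .$$

By (3), $\mathcal E_{\ell+1}=\mathcal C_\ell[\kappa(1-y)]$. Subtracting the tangent at $y=t_\ell$ gives the exact recursion
$$\mathcal E_{\ell+1}=\Big(1-\frac{\theta_\ell}\pi\Big)\mathcal E_\ell+\frac{\sin\theta_\ell}\pi\,\mathcal R_\ell+\mathcal C_\ell[B_\ell], \tag{6}$$
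where $B_\ell(y)=f(t_\ell)+f'(t_\ell)(y-t_\ell)-f(y)$. Lemma 2 controls the last term. The next lemma controls the middle one.

**Lemma 3.** *Let $\tau_\ell=t_\ell+1/n$. For $0\le\ell\le n$,*
$$\frac{c\,\mathcal E_\ell}n-C\tau_\ell(\mathcal R_\ell+n^{-2})\ \le\ \mathcal R_{\ell+1}-\mathcal R_\ell\ \le\ \frac{C\mathcal E_\ell}n+C\tau_\ell(\mathcal R_\ell+n^{-2}).$$

## 4 COMPARISON WITH SAMPLING

Monte Carlo needs $\mathcal V_L/\mathcal E_L$ forward passes to match Algorithm 1. Table 1 lists the orders given by Theorem 1. The advantage is smallest near $L=\sqrt n$.

*Table 1: The three depth regimes, up to absolute constants.*

| Depth | Error $\mathcal E_L$ | Variance $\mathcal V_L$ | Samples needed to match one pass |
|---|---|---|---|
| $1\le L\le\sqrt n$ | $1/(nL)$ | $1/L^2$ | $n/L$ |
| $\sqrt n\le L\le n/\log n$ | $1/(nL)$ | $1/n$ | $L$ |
| $L\ge n/\log n$ | $(\log n)/n^2$ | $1/n$ | $n/\log n$ |

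The turn at $\sqrt n$ occurs because depth aligns the directions of different inputs but does not equalize their norms. Each sample keeps a norm fluctuation of variance $\asymp 1/n$, whereas mean propagation tracks the average norm with squared error $O((\log n)/n^2)$.

Normalizing the inputs does not remove this variance floor. For two independent uniform unit inputs, the squared norms $P,Q$ after one layer satisfy $n\mathbb E(P-Q)^2\to10$ by (3). Lemma 1(a) gives $\sqrt P-\sqrt Q=(P-Q)/2+O_{L^2}(1/n)$. Thus $1-\mathbb Ew_1\asymp1/n$, and this bounds the variance below at all later layers, as in Appendix A.4.

The table also shows that one pass attains the accuracy $c_K(L/n)^K$ conjectured for order $K$ whenever $L\ge n^{K/(K+1)}$.

## 5 CONCLUSION

We determined the error of mean propagation in random ReLU networks at every depth. This proves the first-order case of the depth conjecture of Wu et al. (2026), locates the range in which it is sharp, and shows that one sample-free pass outperforms plain Monte Carlo uniformly in depth.

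The main remaining question is (1) for $K\ge2$, where a pair of states is no longer described by a few inner products. Our statements also average over the weights. For $L\gg n$ the activation norms are heavy-tailed, so a guarantee for a typical network in that range would need a further argument.

## A ERROR OF MEAN PROPAGATION, PROOF

We prove the estimates of Theorem 1,
$$\mathcal E_L\asymp\frac1{nL}+\frac{\log\min(n,L)}{n^2},\qquad \mathcal V_L\asymp\frac1{L^2}+\frac1n,$$
together with their asymptotic constants. We drop the layer index when it is clear.

### A.1 Upper Bound

First consider $\ell\le n$. Let $\theta=\arccos(1-y)$. Since $\theta_\ell\le\pi/2$,
$$|y-t_\ell|=2\sin\frac{\theta+\theta_\ell}2\,\Big|\sin\frac{\theta-\theta_\ell}2\Big|\gtrsim\theta_\ell|\theta-\theta_\ell| .$$
Concavity of $f$ gives $0\le B_\ell(y)\le|y-t_\ell||\theta-\theta_\ell|/\pi$. This proves the first of the estimates
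$$0\le B_\ell\lesssim t_\ell^{3/2}\delta^2,\qquad B_\ell=\frac{t_\ell^2\delta^2}{2\pi\sin\theta_\ell}+O\big(t_\ell^{3/2}|\delta|^3\big). \tag{7}$$
For $|\delta|\le1/2$, the second is Taylor's theorem, using $|f'''(y)|\lesssim y^{-3/2}$ on $(0,3/2]$. For $|\delta|>1/2$, it follows from the first. By Lemma 2,
$$|\mathcal C_\ell[B_\ell]|\lesssim t_\ell^{3/2}\varepsilon_\ell\lesssim t_\ell/n .$$

Recursion (6) is linear and $\mathcal E_0=0$. Separating its two source terms, we write
$$\mathcal E_\ell=\frac{t_\ell D_\ell}{n}+J_\ell,\qquad D_0=J_0=0, \tag{8}$$
where
$$D_{\ell+1}=r_\ell D_\ell+\frac{n\,\mathcal C_\ell[B_\ell]}{t_{\ell+1}},\qquad J_{\ell+1}=\Big(1-\frac{\theta_\ell}\pi\Big)J_\ell+\frac{\sin\theta_\ell}\pi\mathcal R_\ell .$$
Since $0\le r_\ell\le1$, we have $|D_\ell|\lesssim\ell$. Since $\sin\theta_\ell\le\theta_\ell$, we have $0\le J_\ell\le\max_{j\le\ell}\mathcal R_j$.

Let $A_\ell=n^{-2}+\max_{j\le\ell}\mathcal R_j$. Then $\mathcal E_\ell\le A_\ell+C/(n(\ell+1))$, and Lemma 3 gives
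$$A_{\ell+1}\le(1+C\tau_\ell)A_\ell+\frac C{n^2(\ell+1)} .$$
Now $\mathcal R_0=(1-\mathbb E|x|/\sqrt n)^2\lesssim n^{-2}$ and $\sum_{\ell\le n}\tau_\ell\lesssim1$. Therefore
$$0\le J_\ell\le A_\ell\lesssim\frac{\log(\ell+2)}{n^2}. \tag{9}$$
This proves the upper bound for $1\le L\le n$.

For larger depths we use monotonicity. For each pair, $\mathbb E[w(1-y)]$ is nondecreasing in depth, by (3) and $\kappa(\rho)\ge\rho$. Also $\mathbb Ew$ is nonincreasing, by Lemma 1(a). For $L\ge\ell$, it follows that
$$\mathbb E[w_\ell(1-y_\ell)]\le\mathbb E[w_L(1-y_L)]\le\mathbb Ew_L\le\mathbb Ew_\ell .$$
When $\ell\le n$, the two ends differ by $\mathbb E[w_\ell y_\ell]\lesssim t_\ell$. Taking the contrast gives
$$|\mathcal E_L-\mathcal E_\ell|\lesssim(\ell+1)^{-2}\qquad(\ell\le n,\ L\ge\ell). \tag{10}$$
The choice $\ell=n$ proves the upper bound for all $L>n$.

### A.2 Leading Constant

Here $o(1)$ denotes a bounded quantity that is arbitrarily small once $\ell$ is large enough and $\ell/n$ is small enough.

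We use one summation fact. Suppose $|b_\ell|\lesssim\ell+1$ and $b_{\ell+1}=r_\ell^jb_\ell+b+o(1)$, with $j\in\{1,2\}$. By (4),
$$(\ell+1)^jb_{\ell+1}-\ell^jb_\ell=\ell^j(b+o(1)).$$
Summing over layers gives
$$b_\ell=\Big(\frac b{j+1}+o(1)\Big)\ell. \tag{11}$$

We first apply this to $S_\ell=\mathcal C_\ell[\delta^2]$. For each pair,
$$\delta_{\ell+1}=\alpha+\beta/t_{\ell+1},\qquad \alpha=f(y)/f(t_\ell)-1,\qquad |\alpha|\le|\delta|. \tag{12}$$
The inequality holds because $f(y)$ is increasing and $f(y)/y$ is nonincreasing. Moreover $\alpha=r_\ell\delta-B_\ell/t_{\ell+1}$, so (7) gives
$$\alpha^2=r_\ell^2\delta^2+O(\sqrt{t_\ell}\,|\delta|^3).$$

Square (12) and apply Lemma 1 conditionally, using $y_*\lesssim t_\ell(1+|\delta|)$. The cross term and the loss of weight together contribute $O(w(|\delta|+\delta^2)/n)$. Averaging with Lemma 2 gives
$$\mathbb E[w_{\ell+1}\delta_{\ell+1}^2]=r_\ell^2\,\mathbb E[w_\ell\delta_\ell^2]+\frac{\mathbb E[w_\ell(4+4\lambda^2)]+O(\sqrt{\varepsilon_\ell}+t_\ell^{1/8})}n. \tag{13}$$

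For $(h,h')$ we have $\lambda=1$, and for $(s,s)$ we have $\lambda=0$. For $(h,s)$,
$$\lambda=1-\frac{y_{ss}}{2y_{hs}},\qquad |\lambda-\tfrac12|\lesssim|\delta_{hs}|+|\delta_{ss}| .$$
The inequality is immediate if $|\delta_{hs}|\le1/2$, and otherwise follows from $\lambda\in[0,1]$. Since $\mathbb E|h|^2=1$, Cauchy–Schwarz and Lemma 2 give $\mathbb E[|h||s||\delta_{ss}|]\lesssim\sqrt{\varepsilon_\ell}$.

The numerators in (13) for $(h,h')$, $(h,s)$ and $(s,s)$ are therefore $8$, $5$ and $4$, up to $o(1)$. Their contrast is $8-10+4=2$, so
$$nS_{\ell+1}=r_\ell^2\,nS_\ell+2+o(1).$$
Lemma 2 gives $|nS_\ell|\lesssim\ell+1$. By (11), $S_\ell=(2/3+o(1))\ell/n$.

By (4), $t_\ell/(2\pi\sin\theta_\ell)\sim3/(4\ell)$. The second estimate in (7) and Lemma 2 now give
$$\mathcal C_\ell[B_\ell]=(1/2+o(1))\,t_\ell/n .$$
Thus $D_{\ell+1}=r_\ell D_\ell+1/2+o(1)$, and (11) gives $D_\ell=(1/4+o(1))\ell$. Substituting in (8),
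$$\mathcal E_\ell=(1+o(1))\frac{9\pi^2}{8n\ell}+J_\ell. \tag{14}$$
By (9), $J_L$ is negligible when $L\log L=o(n)$.

### A.3 Lower Bound

Since $J_\ell\ge0$, (14) gives absolute constants $\ell_0$ and $c_0\in(0,1)$ such that $\mathcal E_\ell\ge1/(n\ell)$ for $\ell_0\le\ell\le c_0n$.

By (2) and (5),
$$\mathcal E_{\ell+1}\ge\frac{\mathcal R_\ell}\pi+\frac{\mathcal E_\ell}2+\frac{\mathcal C_\ell[(1-y)^2]}{2\pi}. \tag{15}$$
At the input, $\mathcal C_0[(1-y)^2]=(\mathbb E|h_0|)^2/n\gtrsim1/n$. Hence $\mathcal E_\ell\gtrsim2^{-\ell}/n$ for $\ell\ge1$, which covers $\ell<\ell_0$. We conclude that
$$\mathcal E_\ell\gtrsim\frac1{n\ell}\qquad(1\le\ell\le c_0n). \tag{16}$$

Lemma 3 gives
$$\mathcal R_{\ell+1}+n^{-2}\ge(1-C\tau_\ell)(\mathcal R_\ell+n^{-2})+c\,\mathcal E_\ell/n .$$
For $n\ge n_0$, start at a constant layer beyond which $C\tau_\ell\le1/2$. Products of the factors $1-C\tau_\ell$ up to layer $n$ are then bounded below by a positive constant. Using (16), we get
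$$\mathcal R_{L-1}\ge(c\log L-C)/n^2\qquad(1\le L\le c_0n).$$
By (15), the same form of bound holds for $\mathcal E_L$. Since (16) also gives $\mathcal E_L\gtrsim n^{-2}$, we obtain $\mathcal E_L\gtrsim(\log L)/n^2$ in this range.

For $L>c_0n$, apply (10) with $\ell=\lfloor c_0n\rfloor$. This gives $\mathcal E_L\ge(c\log n-C)/n^2$, which is the required bound once $n_0$ is large enough.

### A.4 Sampling Variance

For the pair $(h,h')$,
$$\mathcal V_L=1-\mathbb E\langle h_L,h_L'\rangle=(1-\mathbb Ew_L)+\mathbb E[w_Ly_L].$$
The first term is at least $1-\mathbb Ew_0=\operatorname{Var}(|x|)/n\gtrsim1/n$, for all $n$ and $L$. For $L\le n$, Lemma 2 shows that it is $O(1/n)$ and that
$$\mathbb E[w_Ly_L]=t_L\big(1+O(\sqrt{\varepsilon_L})\big).$$
This gives the asymptotic formula, and the order of $\mathcal V_L$ for $L\le cn$ with $c$ small. For larger $L$, the monotonicity in A.1 shows that $\mathcal V_L$ is nonincreasing, so $\mathcal V_L\asymp1/n$. This proves Theorem 1.

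For $n\ge n_0$, Corollary 1.1 follows by division. For $n<n_0$, it follows from $\mathcal E_L\le4$ and $\mathcal V_L\gtrsim1/n$. ∎

## B MOMENTS OF PAIRS OF STATES

### B.1 Proof of Lemma 1

The identity $|m_a-m_b|^2+v_a+v_b=2y$ shows that $\lambda\in[0,1]$. Write $f=f(y)$, $P=|a^+|^2$ and $Q=|b^+|^2$. Define the row variable
$$N=(1-f)\frac{X_a+X_b}2-T=\mathbb E_\zeta\big((z_a)_+-(z_b)_+\big)^2-f\,\frac{X_a+X_b}2,$$
and let $\bar N$ be its average over the rows. By (3), $\mathbb EN=0$. Since $w^+=\sqrt{PQ}$,
$$w^+\beta=\bar N-\frac{1-f}2\big(\sqrt P-\sqrt Q\big)^2. \tag{17}$$

We have $z_a-z_b\sim\mathcal N(0,2y)$ and $f\le y$. For each fixed $p$, it follows that $\|N\|_p\lesssim y$, $\|X_a-X_b\|_p\lesssim\sqrt y$ and $\|X_a\|_p\lesssim1$. The Marcinkiewicz–Zygmund inequality gives
$$\|\bar N\|_p\lesssim\frac y{\sqrt n},\qquad\|P-Q\|_p\lesssim\sqrt{\frac yn},\qquad\|P-1\|_p+\|Q-1\|_p\lesssim\frac1{\sqrt n}.$$

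Let $\Omega=\{P,Q\ge1/2\}$. Taking $p$ large shows that its complement has probability $O(n^{-100})$. Since $y_*\ge n^{-2}$ and $|\beta|\le2$, Cauchy–Schwarz shows that this complement is negligible in every estimate below.

On $\Omega$ we have $|\sqrt P-\sqrt Q|\le|P-Q|$. Thus $\|\sqrt P-\sqrt Q\|_8\lesssim\sqrt{y_*/n}$. Together with $|\sqrt P-1|\le|P-1|$ and $1-\mathbb Ew^+=\frac12\mathbb E(\sqrt P-\sqrt Q)^2$, this proves (a).

Part (b) follows from (17) and the bound $w^+\ge1/2$ on $\Omega$.

For (c), note that $\|\mathbf 1_\Omega(1/w^+-1)\|_2\lesssim n^{-1/2}$. Hence (17) gives
$$\mathbb E[w^+\beta^2]=\mathbb EN^2/n+O(y_*^2n^{-3/2}).$$
It remains to compute $\mathbb EN^2$. We may assume $0<y\le1/4$, since the claim is otherwise immediate.

Let $\mu=\langle g,m_a\rangle/|m_a|$. The component of $m_a-m_b$ along $m_a$ has length $|y-v_a|/|m_a|=O(y)$. Therefore
$$\langle g,m_a-m_b\rangle=\sqrt{2\lambda y}\,\xi+O_{L^4}(y),$$
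where $\xi$ is a standard Gaussian independent of $\mu$. It follows that
$$\mathbb E_\zeta(z_a-z_b)^2=2y(\lambda\xi^2+1-\lambda)+O_{L^2}(y^{3/2}).$$

Both $z_a$ and $z_b$ have correlation $1-O(y)$ with $\mu$. The three signs thus agree except with probability $O(\sqrt y)$. By Hölder's inequality, replacing $((z_a)_+-(z_b)_+)^2$ by $\mathbf 1_{\mu>0}(z_a-z_b)^2$ costs $O(y^{9/8})$ in $L^2$. Also $f(X_a+X_b)/2=2y(\mu_+)^2+O_{L^2}(y^{3/2})$. Combining these,
$$N=2y\,\mathbf 1_{\mu>0}\big[\lambda(\xi^2-1)-(\mu^2-1)\big]+O_{L^2}(y^{9/8}).$$
Hence $\mathbb EN^2=(4+4\lambda^2)y^2+O(y^{17/8})$. ∎

### B.2 Proof of Lemma 2

At the input, $\delta=0$ for both pairs containing $s$. For $(h,h')$, $-\delta$ is the inner product of two independent uniform unit vectors and is independent of $w$. So in all cases $\mathbb E[w\delta^2]\le1/n$, $\mathbb E[w\delta^4]\le3/n^2$ and $0\le1-\mathbb Ew\lesssim1/n$.

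For $\ell\le n$ we have $y_*\lesssim t_{\ell+1}(1+|\delta|)$. Expand the second and fourth powers of (12), and apply Lemma 1(a,b) to the normalized states. This gives
$$\mathbb E[w_{\ell+1}\delta_{\ell+1}^2]\le(1+C/n)\,\mathbb E[w_\ell\delta_\ell^2]+C/n,$$
$$\mathbb E[w_{\ell+1}\delta_{\ell+1}^4]\le(1+C/n)\,\mathbb E[w_\ell\delta_\ell^4]+(C/n)\,\mathbb E[w_\ell\delta_\ell^2]+C/n^2 .$$
In the second line we used $|\delta|^3\le\delta^2+\delta^4$ and $|\delta|n^{-3/2}\le\delta^2/n+n^{-2}$.

Iterating at most $n$ times proves the claim for $p=2$ and $p=4$. Hölder's inequality and $\mathbb Ew\le1$ give the other values of $p$.

Finally, Lemma 1(a) gives $0\le\mathbb Ew_\ell-\mathbb Ew_{\ell+1}\lesssim\mathbb E[w_\ell y_*]/n\lesssim t_\ell/n$, and $\sum_\ell t_\ell<\infty$. ∎

### B.3 Proof of Lemma 3

Condition on the first $\ell$ matrices, and let $\mathbb E'$ average over the next one. Write
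$$R=\mathbb E_x|h|,\qquad\Delta=R-|s|,\qquad e=\mathbb E_xh-m,\qquad u=m/|s| .$$
Here $|s|>0$, because $v$ stays positive in Algorithm 1. Let $P_x=|h^+|^2/|h|^2$ for $h\ne0$, and let $Q=|s^+|^2/|s|^2$. Then
$$\Delta^+=\sqrt Q\,\Delta+H,\qquad H=\mathbb E_x\big[|h|(\sqrt{P_x}-\sqrt Q)\big].$$
Since $\mathbb E'Q=1$,
$$\mathcal R_{\ell+1}-\mathcal R_\ell=2\,\mathbb E\big[\Delta\,\mathbb E'(\sqrt QH)\big]+\mathbb EH^2. \tag{18}$$
Split $H=U+V$, where
$$U=\tfrac12\mathbb E_x\big[|h|(P_x-Q)\big],\qquad V=\tfrac12\mathbb E_x\big[|h|(\sqrt{P_x}-\sqrt Q)(2-\sqrt{P_x}-\sqrt Q)\big].$$

*The cross term and $V$.* Let $\Gamma=\mathbb E_x[|h|(y_{hs}+n^{-2})]$. Lemma 1(a), Minkowski's inequality and Cauchy–Schwarz give
$$|\mathbb E'(\sqrt QH)|\lesssim\Gamma/n,\qquad\mathbb E'V^2\lesssim R\Gamma/n^2 .$$
From the definition of the gap,
$$\Gamma=\Delta-\langle e,u\rangle+|s|y_{ss}+R/n^2 .$$
Since $\mathbb ER^2\le1$, Lemma 2 gives $\|\Gamma\|_2\lesssim\sqrt{\mathcal R_\ell}+\sqrt{\mathcal E_\ell}+t_\ell$.

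The absolute value of the cross term in (18), plus $\mathbb EV^2$, is therefore at most
$$C\Big(\frac{\sqrt{\mathcal R_\ell}}n+\frac1{n^2}\Big)\big(\sqrt{\mathcal R_\ell}+\sqrt{\mathcal E_\ell}+t_\ell\big)\le\frac{\eta\,\mathcal E_\ell}n+C_\eta\tau_\ell(\mathcal R_\ell+n^{-2}) \tag{19}$$
for every $\eta>0$, by the arithmetic-geometric mean inequality.

*The term $U$.* Conditionally, $2U$ is an average of $n$ independent centered copies of
$$Y=\mathbb E_x[|h|X_h]-RX_s,$$
where $X_h,X_s$ refer to the normalized states. Thus $\mathbb EU^2=\mathbb EY^2/(4n)$.

Let $q_k\ge0$ be the coefficients of $q$. By (2) and (3),
$$\mathbb E'Y^2=\sum_kq_k\Big|\mathbb E_x[|h|\hat h^{\otimes k}]-Ru^{\otimes k}\Big|^2\ge\frac8\pi|e-\Delta u|^2\ge\frac4\pi|e|^2-\frac8\pi\Delta^2. \tag{20}$$

For an upper bound, write $Y=(\mathbb E_x[|h|X_h]-|s|X_s)-\Delta X_s$. Then
$$\mathbb EY^2\le2\,\mathcal C_\ell[q(1-y)]+C\mathcal R_\ell .$$
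Subtract the tangent of $q$ at $1-t_\ell$. Since $q''$ is bounded, Lemma 2 gives
$$\mathbb EY^2\lesssim\mathcal E_\ell+\mathcal R_\ell+t_\ell^2\varepsilon_\ell\lesssim\mathcal E_\ell+\mathcal R_\ell+t_\ell/n. \tag{21}$$

Finally, $U^2/2-V^2\le H^2\le2U^2+2V^2$. Substitute (19), (20) and (21) into (18), and take $\eta$ to be a small absolute constant. This proves both inequalities. ∎

## C ROW-DEPENDENT VARIANCES

Suppose Algorithm 1 gives neuron $i$ the variance $|W_i|^2v/n$ in place of $2v/n$. We show that the upper bound on $\mathcal E_L$ in Theorem 1 still holds, and hence so does the inequality in Corollary 1.1.

Now $z_a=\langle g,m_a\rangle+\sqrt{v_a|g|^2/n}\,\zeta_a$. For states of size one, this variable is symmetric with variance one, so $\mathbb EX_a=1$. The bounds $\|z_a\|_p\lesssim1$ and $\|z_a-z_b\|_p\lesssim\sqrt y$ also persist. The pair $(h,h')$ is unchanged. The other pairs have $y\le1$, since $m_0=0$ and later activations are nonnegative. We claim that
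$$\mathbb ET\ge1-y,\qquad\mathbb ET=\kappa(1-y)+O(y_*/n),\qquad\mathbb E[X_aX_b]=q(1-y)+O(y_*/n). \tag{22}$$

Take independent vectors $F\sim\mathcal N(m_a,v_aI/n)$ and $G\sim\mathcal N(m_b,v_bI/n)$. Given $g$, the pair $(z_a,z_b)$ has the law of $(\langle g,F\rangle,\langle g,G\rangle)$. With $\omega=|F||G|$ and $\tilde y=1-\langle F,G\rangle/\omega$, we get
$$\mathbb ET=\mathbb E[\omega\,\kappa(1-\tilde y)],\qquad\mathbb E[X_aX_b]=\mathbb E[\omega^2q(1-\tilde y)].$$
The first claim in (22) follows from $\kappa(\rho)\ge\rho$.

The vector $(|F|^2,|G|^2,\langle F,G\rangle)$ has mean $(1,1,1-y)$ and variances $O(y/n)$. Outside an event of probability $e^{-cn}$, its first two entries lie in $[1/2,2]$. On that region, $\omega^2q(1-\tilde y)$ has bounded second derivatives as a function of this vector. Taylor's theorem gives the third claim.

For the second claim, use the identity
$$\omega(\tilde y-y)=\tfrac12\big[|F-G|^2-y(|F|^2+|G|^2)\big]-\tfrac12(1-y)(|F|-|G|)^2 .$$
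The bracket is centered and has $L^2$ norm $O(y/\sqrt n)$. Thus $\mathbb E[\omega(\tilde y-y)]=O(y_*/n)$, and on the same region $\tilde y-y$ has $L^2$ norm $O(y/\sqrt n)$. Also $1-\mathbb E\omega=O(y_*/n)$. Expand $\kappa(1-\tilde y)$ about $y$. As in (7), the remainder is $O((\tilde y-y)^2/\sqrt y)$, which proves (22).

It follows that $\mathbb EN=O(y_*/n)$ in B.1, so Lemma 1(a,b) and Lemma 2 remain valid. Recursion (6) and estimate (21) each gain a term $O(t_\ell/n)$, a size already allowed in A.1 and B.3. The first inequality in (22) preserves the monotonicity used for (10). The proof of the upper bound therefore applies to this variant. ∎
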